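# When Validation and Test Lifetimes Multiply

Claude

*Autonomous unpublished manuscript*

*Near-Optimal Label Budgets for Overfitting Meters with Bounded Models and Commits*

## Abstract

An overfitting meter holds a validation set that the developer may inspect freely and a test set that she never sees. We determine how their sizes trade off when both come from the same distribution, each model is described by $d$ bits, and each commit by $b$ bits. Our bounds concern the worst case and small error tolerance $\epsilon$. Rates below omit polylogarithmic factors.

Taken alone, $v$ open labels last for $\epsilon^2v/b$ commits, and $n\gtrsim1/\epsilon^2$ secret labels last for $\epsilon^2n^2$. We give a meter under which these lifetimes *multiply*, provided that $v\gtrsim d/\epsilon+1/\epsilon^2$. This can be far below the $d/\epsilon^2$ labels needed to prevent overfitting. The meter repairs the validation set by reweighting and never replaces it. Lower bounds against all meters determine the optimal lifetime away from three narrow transition regions. As a consequence, the total number of labels needed for $T$ commits is

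$$\frac1{\epsilon^2}+\min\Big\{\frac{\sqrt T}{\epsilon},\ \ \frac d\epsilon+\frac{(bT)^{1/3}}{\epsilon^{4/3}},\ \ \frac d{\epsilon^2}\Big\}.$$

## 1 Introduction

Machine learning applications are built by iteration. A developer studies the mistakes of her model on a validation set, commits a fix, and looks again. Over time the validation loss stops reflecting the true loss. Hubis, Wu and Zhang [1] proposed `ease.ml/meter`, which tracks this gap using a hidden test set.

**(Motivating Example)** Their work starts from two questions raised by users who must pay for labels:

*(Q1) How many validation labels should be bought?*

*(Q2) How many test labels should be bought?*

Their answer to Q2 does not depend on the validation set. Their answer to Q1 is to choose any size and replace the set when it becomes overfit. This leaves open whether a larger validation set can pay for a smaller test set. It might seem that it cannot, since the developer sees the set and can keep it overfit indefinitely. We show that it can, and we find the exchange rate.

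**(Scope)** The developer has unlimited memory and computation. She knows the data distribution and the entire validation set. Her only constraint is that a model has a $d$-bit description and a commit selects one of at most $2^b$ successors. One may think of $d$ as the size of a pipeline's source code and $b$ as the size of a patch. After each commit, the meter must estimate the gap to within $\epsilon$.

**(System Overview)** Our meter answers with a *weighted* validation loss. The test set only checks that answer. When the check fails, the meter adjusts the weights and tries again.

**Technical Challenges and Contributions.** The developer can overfit the new weights as well, so the difficulty is to bound how often she succeeds.

**C1.** We prove that, once $v\gtrsim d/\epsilon+1/\epsilon^2$, forcing a correction costs her about $\epsilon^2v$ newly committed bits in the long run (Theorem 1). The test set pays mainly for corrections, so its lifetime grows by a factor of $\epsilon^2v/b$.

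**C2.** We prove matching lower bounds, even for meters that inspect the models and have unlimited computation (Theorem 2). With $N=v+n$, the optimal lifetime is as follows, up to polylogarithmic factors. Theorem 3 gives the precise conditions.

| Secret labels | Total labels | Optimal number of commits |
|---|---|---|
| $n\ll1/\epsilon^2$ | $N\ll d/\epsilon^2$ | $\epsilon^2N/b$ |
| $n\gg1/\epsilon^2$ | $N\ll d/\epsilon$ | $\epsilon^2n^2+\epsilon N/b$ |
| $n\gg1/\epsilon^2$ | $d/\epsilon\ll N\ll d/\epsilon^2$ | $\epsilon^2n^2\,(1+\epsilon^2N/b)$ |
| any | $N\gg d/\epsilon^2$ | unlimited |

We locate the last transition with its leading constant, at $N=d\ln2/(2\epsilon^2)$.

**Relationship with Previous Work.** The closest work is by Gribelyuk et al. [2]. They answer $T$ arbitrary adaptive queries with $\tilde O(\sqrt T/\epsilon+1/\epsilon^2)$ secret samples, which is nearly optimal. They also repair samples by reweighting, and they bound the number of repairs using differential privacy. That argument is unavailable for a sample the developer has seen. We use their technique for the test set (Lemma 1) and claim no novelty for that component.

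**Limitations.** We require the validation and test distributions to agree, which [1] does not. Our lower bounds are information-theoretic: the hard instances have exponentially many features, and the developer may take exponential time. They concern estimating the gap to within $\epsilon$, and coarser feedback may be cheaper. Constants and logarithms are not optimized, and we report no experiments.

## 2 Preliminaries

### 2.1 Validation and Testing

The sets $D_{val}$ and $D_{test}$ consist of $v$ and $n$ independent draws from a distribution $\mathcal D$, and $N=v+n$. A model $H$ has loss $l(H,z)\in[0,1]$ on an example $z$. We write $l(H,\mathcal D)$ and $l(H,S)$ for its true and empirical losses. Likewise, $\mathcal Df$ and $Sf$ denote the true and empirical means of a function $f$.

The meter can compute $l(H,D_{val})$. Estimating the gap $l(H,D_{val})-l(H,\mathcal D)$ is therefore the same task as estimating $l(H,\mathcal D)$. Reporting the range that contains the estimated gap gives a signal that locates the true gap up to $\epsilon$, as in [1].

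### 2.2 Development by Commits

**Definition 1.** For integers $1\le b\le d$, a *$(d,b)$-workflow* is a directed graph with at most $2^d$ vertices, out-degrees between $1$ and $2^b$, and a start vertex. Each vertex carries a model. The workflow is fixed before $D_{val}$ and $D_{test}$ are drawn.

The workflow may depend on an independent training set, so trained parameters do not count towards $d$. Anything learned from the validation set must enter through commits.

At step $t$ the developer follows an edge and submits the resulting model $H_t$. The meter returns a number $a_t$. The developer's choices may depend on $\mathcal D$, on $D_{val}$, on all previous answers, and on her own randomness.

**Definition 2.** A meter *supports $T$ commits* if, for every $(d,b)$-workflow, distribution and developer,

$$\Pr\big[\,|a_t-l(H_t,\mathcal D)|\le\epsilon\text{ for all }t\le T\,\big]\ge0.9 .$$

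The *lifetime* $T^*$ is the supremum of the $T$ supported by some meter with $v$ open and $n$ secret labels. The meter may be told the workflow, but not $\mathcal D$.

### 2.3 Baselines

**(Baseline: Union Bound)** Put

$$N_\infty=\frac{d\ln2}{2\epsilon^2}.$$

By Hoeffding's inequality, $N_\infty+\ln(20)/(2\epsilon^2)$ labels make the empirical loss accurate for all models at once, with probability $0.9$. Fewer than $2^{bT+1}$ models are reachable within $T$ commits. Hence $T$ commits are also supported when

$$N\ge\frac{bT\ln2+\ln40}{2\epsilon^2}.\tag{1}$$

Neither bound uses secrecy. Replacing the validation set whenever guarantee (1) expires also costs order $bT/\epsilon^2$ labels.

**(Baseline: Test Set Only)** The mechanism of [2] supports $\tilde\Omega(\epsilon^2n^2)$ commits once $n$ exceeds $1/\epsilon^2$ by a polylogarithmic factor.

## 3 System Design

### 3.1 The Checker

All access to the test set goes through a *checker*. A call consists of a function $f$ with values in $[0,1]$ and a guess $g\in[0,1]$. The checker either accepts or rejects with a sign $\sigma\in\{\pm1\}$.

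- An acceptance is *correct* if $|\mathcal Df-g|\le\epsilon$.
- A rejection is *correct* if $\sigma(\mathcal Df-g)\ge\epsilon/2$.

**Lemma 1 (Checker; method of [2]).** *Let $\epsilon\le1/4$, $\delta\le1/2$ and $1\le B\le Q$. There is a checker that uses*

$$\Big(\frac1{\epsilon^2}+\frac{\sqrt B}{\epsilon}\Big)\operatorname{polylog}\frac{Q}{\epsilon\delta}$$

*secret examples and serves up to $Q$ adaptive calls, stopping after its $B$-th rejection. With probability at least $1-\delta$, all these calls receive correct replies.*

Appendix A.2 contains a proof.

### 3.2 The Reweighting Meter

The meter has a correction budget $B$ and runs the checker with $Q=T+B$. It keeps a probability vector $w$ on the validation examples $z_1,\dots,z_v$, initially uniform. Let $J=\lfloor1/(2\epsilon)\rfloor$. On submission $H$, with $f=l(H,\cdot)$, it proceeds as follows.

1. Compute $g=\sum_iw_if(z_i)$ and call the checker on $(f,g)$.
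2. If the checker accepts, return $g$.
3. If it rejects with sign $\sigma$, make a *correction*: multiply each $w_i$ by $e^{2\epsilon\sigma f(z_i)}$ and renormalize.
4. After every $J$-th correction, reset $w$ to uniform. Stop if $B$ corrections have been made, and otherwise go to step 1.

The weights and the correction count persist across submissions. The meter only evaluates losses and never reads a model's description.

## 4 Monitoring Overfitting

### 4.1 Reweighting Meter

**Theorem 1 (Reweighting Meter).** *Let $\epsilon\le1/4$ and $\delta\le1/2$, and give the checker the test set size of Lemma 1.*

*(i) For any developer, whether or not she follows a workflow, all returned answers are $\epsilon$-accurate with probability at least $1-\delta$.*

*(ii) Suppose that she follows a $(d,b)$-workflow, and that*

$$v\ge\frac{60}{\epsilon}\Big(\min\{d,bT\}+\frac{\ln(2T)}{2\epsilon}+\ln\frac4\delta\Big),\qquad B\ge\frac1{2\epsilon}+\frac{30\,bT}{\epsilon^2v}.\tag{2}$$

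*Then, with probability at least $1-2\delta$, the meter answers all $T$ submissions to within $\epsilon$.*

The proof is in Appendix A.1. A run of $J$ corrections exhibits a function whose validation mean is so low that the event has probability $e^{-\Omega(\epsilon v)}$. Describing such a function takes $\Omega(\epsilon v)$ bits. The model at the start of the run supplies at most $d$ bits, and the positions and signs of the corrections supply few. The rest must come from new commits.

**(Comparison to Baseline)** Under (2), it suffices to take

$$n=\tilde O\Big(\frac1{\epsilon^2}\Big(1+\sqrt{bT/v}\Big)\Big).$$

Compared with using the test set only, the term that grows with $T$ shrinks by a factor of $\sqrt{\epsilon^2v/b}$. This factor reaches order $\sqrt{d/b}$ while $v$ is still below $N_\infty$.

### 4.2 Arbitrary Meters

From here on, fix $\gamma\in(0,1/2]$. The letters $c$ and $C$ denote sufficiently small and sufficiently large constants that depend only on $\gamma$. We assume

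$$\epsilon\le c,\qquad d\ge C\ln(1/\epsilon).\tag{3}$$

Unless stated otherwise, tildes hide powers of $\ln(d/\epsilon)$.

**Theorem 2 (Limits on Every Meter).** *Assume (3) and $N\le(1-\gamma)N_\infty$. The following hold already for the 0–1 loss.*

*(i) $T^*=\tilde O\big((1+\epsilon^2n^2)(1+\epsilon^2N/b)\big)$.*

*(ii) If $N\le cd/(\epsilon\ln(d/\epsilon))$, then $T^*=\tilde O(1+\epsilon^2n^2+\epsilon N/b)$.*

*(iii) If $n\le c/\epsilon^2$, then $T^*=\tilde O(1+\epsilon^2N/b)$.*

The proof is in Appendix A.3. The developer identifies test examples by fingerprinting, using about $\epsilon^2n^2$ probe models. For this to work, the examples she already knows must tell the meter nothing about a probe's true loss. She has two ways to arrange this.

**(Camouflage)** She selects each probe by rejection sampling, so that the selection cancels the evidence in the known examples exactly. Naming the selected model takes about $\epsilon^2N$ bits. She pays this for *every* probe, which gives a product.

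**(Erasure)** She confines the attack to a subpopulation of mass $O(\epsilon)$ and lists its known members in the model. The list takes about $\epsilon N$ bits. She pays this *once*, which gives a sum. The list fits only when $\epsilon N\lesssim d$, which explains the threshold in Theorem 1.

## 5 Optimizing the Label Budget

**Theorem 3 (Optimal Lifetime).** *Assume (3) and let $\Lambda=\ln^C(d/\epsilon)$. If $N\ge N_\infty+\ln(20)/(2\epsilon^2)$, then $T^*=\infty$. If $N\le(1-\gamma)N_\infty$, then*

$$1+T^*=\begin{cases}\tilde\Theta(1+\epsilon^2N/b)&\text{if }n\le c/\epsilon^2,\\[2pt] \tilde\Theta(\epsilon^2n^2+\epsilon N/b)&\text{if }n\ge\Lambda/\epsilon^2\text{ and }N\le d/(\Lambda\epsilon),\\[2pt] \tilde\Theta\big(\epsilon^2n^2(1+\epsilon^2N/b)\big)&\text{if }n\ge\Lambda/\epsilon^2\text{ and }N\ge Cd/\epsilon.\end{cases}$$

The proofs for this section are in Appendix A.4.

### 5.1 Total Number of Labels

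**Corollary 1.** *Assume (3). Up to factors polylogarithmic in $dT/\epsilon$, the least $v+n$ that supports $T\ge1$ commits is*

$$\frac1{\epsilon^2}+\min\Big\{\frac{\sqrt T}{\epsilon},\ \ \frac d\epsilon+\frac{(bT)^{1/3}}{\epsilon^{4/3}},\ \ \frac d{\epsilon^2}\Big\}.$$

The lower bound also covers policies that buy, replace or release labels over time within a fixed total budget. A meter that holds the whole budget in secret from the start can simulate any such policy.

**(Comparison to Baseline)** The first and last entries of the minimum are the two baselines. The middle entry can beat both by a factor of $1/\epsilon$. For example, take $b=1$, $d=\epsilon^{-3}$ and $T=\epsilon^{-8}$. Both baselines ask for about $\epsilon^{-5}$ labels, whereas the optimum is about $\epsilon^{-4}$.

### 5.2 Unrestricted Commits

**Corollary 2.** *Assume (3), $b=d$, $n\ge\Lambda/\epsilon^2$ and $N\le(1-\gamma)N_\infty$. Then $T^*=\tilde\Theta(\epsilon^2n^2)$, regardless of $v$.*

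So if the developer may jump between arbitrary $d$-bit models, open labels gain at most a polylogarithmic factor until the union bound nearly applies. The benefit in Theorem 1 requires small commits.

## 6 Related Work

**Adaptive Analysis.** Thresholdout [3] and Guess and Check [4] charge a holdout mainly for wrong guesses. They leave the number of wrong guesses as a parameter, and an overfit validation set can produce one at every step. Theorem 1 bounds that number. Description length has also been used to explain why benchmark reuse is often harmless [13, 14], through union bounds like those in Section 2.3.

**Public Data in Private Query Release.** Our update rule is that of private multiplicative weights [5], which Liu et al. [6] run on the support of a public sample. Bassily et al. [7] show that about $d/\epsilon$ public examples help to release a fixed class of VC dimension $d$ privately, with a private sample size that depends on the dual VC dimension. These works do not study an analyst who adapts her queries to the public sample.

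**Lower Bounds.** Tracing test examples through adaptive queries is due to Hardt and Ullman [8] and Steinke and Ullman [9]. Our identity (7) is a form of the fingerprinting lemma [10]. Erasure uses a separate secret for each excluded set, as in the basic broadcast scheme of Fiat and Naor [11]. Naming a sample by its index in rejection sampling is a standard device in communication complexity [12].

## 7 Conclusion

For bounded models and small commits, Q1 and Q2 have a joint answer. Given a test set of somewhat more than $1/\epsilon^2$ labels, a validation set becomes repeatedly repairable at about $d/\epsilon$ labels. From there until $d/\epsilon^2$, its lifetime multiplies that of the test set, and no meter does substantially better. The trade-off for efficient developers, and for validation data from a shifted distribution, remains open.

## References

[1] F. A. Hubis, W. Wu, C. Zhang. Quantitative overfitting management for human-in-the-loop ML application development with ease.ml/meter. arXiv:1906.00299, 2019.

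[2] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.

[3] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS 2015.

[4] R. Rogers, A. Roth, A. Smith, N. Srebro, O. Thakkar, B. Woodworth. Guaranteed validity for empirical approaches to adaptive data analysis. AISTATS 2020.

[5] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.

[6] T. Liu, G. Vietri, T. Steinke, J. Ullman, Z. S. Wu. Leveraging public data for practical private query release. ICML 2021.

[7] R. Bassily, A. Cheu, S. Moran, A. Nikolov, J. Ullman, Z. S. Wu. Private query release assisted by public data. ICML 2020.

[8] M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS 2014.

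[9] T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT 2015.

[10] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

[11] A. Fiat, M. Naor. Broadcast encryption. CRYPTO 1993.

[12] P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. CCC 2007.

[13] S. Arora, Y. Zhang. Rip van Winkle's razor: a simple estimate of overfit to test data. arXiv:2102.13189, 2021.

[14] M. A. Bertran, A. Roth, Z. S. Wu. What fits (into few tokens) doesn't overfit: compression and generalization in ML research agents. arXiv:2606.11045, 2026.

[15] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.

[16] X. Lyu. Composition theorems for interactive differential privacy. NeurIPS 2022.

[17] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC 2016.

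## A Theoretical Results

### A.1 Proof of Theorem 1

The checker's caller, which consists of the developer and the reweighting loop, learns about the test set only through replies. Part (i) therefore follows from Lemma 1. We prove (ii) in three steps.

**I. Corrections produce a witness.** Call the $J$ corrections leading up to a reset an *epoch*. Suppose they use functions $f_1,\dots,f_J$ and correct signs $\sigma_1,\dots,\sigma_J$. Define

$$G_j=2\epsilon\sum_{s\le j}\sigma_s(f_s-\mathcal Df_s),\qquad \Phi_j=\frac1v\sum_{i=1}^ve^{G_j(z_i)} .$$

Before correction $j$, the weights are proportional to $e^{G_{j-1}(z_i)}$. Under these weights, $\sigma_j(f_j-\mathcal Df_j)$ has mean at most $-\epsilon/2$ and range at most $1$. Hoeffding's lemma gives

$$\Phi_j/\Phi_{j-1}\le\exp\big(-\epsilon^2+(2\epsilon)^2/8\big)=e^{-\epsilon^2/2}.$$

Since $\Phi_0=1$ and $J\ge1/(4\epsilon)$,

$$\Phi_J\le e^{-\epsilon/8}\le1-\epsilon/10.\tag{4}$$

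**II. A fixed witness is unlikely.** Now fix the functions and signs independently of the validation set. Then $\mathcal DG_J=0$ and $|G_J|\le2\epsilon J\le1$. For $|x|\le1$ we have $e^x-1\ge x+x^2/3$ and $\ln(1-x/3)\ge-x/3-x^2/9$. Together these give

$$\exp\big((1-e^x)/3\big)\le1-x/3 .$$

By independence, $\mathbb E\exp\big(v(1-\Phi_J)/3\big)\le1$. Markov's inequality shows that (4) has probability at most $e^{-\epsilon v/30}$.

**III. Short epochs have few descriptions.** An epoch has *span* $W$ if its first and last corrections occur at steps $t$ and $t+W$. Its functions and signs are determined by three things:

- the vertex at step $t$, with at most $2\cdot2^{d'}$ choices, where $d'=\min\{d,bT\}$;
- the next $W$ edges, with at most $2^{bW}$ choices;
- an offset and a sign for each correction, with at most $(2T)^J$ choices.

Take a union bound over all such descriptions with $W\le\epsilon v/(60b)$. The probability that any of them satisfies (4) is at most

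$$4\cdot2^{d'+\epsilon v/60}(2T)^Je^{-\epsilon v/30}\le4\exp\big(d'+J\ln(2T)-\epsilon v/60\big)\le\delta,$$

where the last step uses (2). This event concerns the validation set alone, so it covers every developer.

Outside this event and the failure event of the checker, every completed epoch has span greater than $\epsilon v/(60b)$. The spans sum to less than $T$, so at most $60bT/(\epsilon v)$ epochs are completed. The number of corrections is thus at most

$$J\cdot\frac{60bT}{\epsilon v}+J-1<B .$$

The meter never stops early. ∎

### A.2 Proof of Lemma 1

We adapt the hierarchy and coupled updates of [2]. Here "private" means differentially private under replacement of one example. We use two published facts.

- **Sparse vector** [15, Theorem 3.25]. Adaptive statistics of sensitivity $\Delta$ can be compared with a threshold, until $k$ comparisons are positive, with $(\rho,\delta')$-privacy for $\rho\le1$. The statistics and thresholds receive Laplace noise of scale $O(\Delta\sqrt{k\ln(1/\delta')}/\rho)$.
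- **Concurrent composition** [16]. Interleaving a $(\rho_1,\delta_1)$-private and a $(\rho_2,\delta_2)$-private interactive mechanism is $(\rho_1+\rho_2,\delta_1+\delta_2)$-private.

We also need a multiplicative form of the monitor argument of [17].

**Lemma 2.** *Let $0<\rho\le1$ and let $k\ge1$ be an integer. Suppose a $(\rho/4,\delta')$-private algorithm maps $S\sim\mathcal D^m$ to a function $q$ with values in $[-1,1]$. With probability at least $1-1/k$,*

$$\mathcal Dq-Sq\le\rho\,S|q|+s,\qquad s=\frac{32\ln(k+1)}{\rho m}+4k\delta'.$$

*Proof.* Let $\Gamma(q,S)=\mathcal Dq-Sq-\rho S|q|$, which has sensitivity at most $2/m$. Run the algorithm on $k$ independent samples and add the candidate $q=0$. Select a candidate $(q^*,S^*)$ with probability proportional to $e^{\rho m\Gamma/16}$. The selected index and function are $(\rho/2,\delta')$-private, and

$$\mathbb E\,\Gamma(q^*,S^*)\ge\mathbb E\max\Gamma-16\ln(k+1)/(\rho m).$$

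Let $\phi$ be the positive or negative part of $q^*$. Exchange one example with an independent copy, apply privacy, average over positions, and sum over the $k$ samples. This shows that each of $\mathbb E\,\mathcal D\phi$ and $\mathbb E\,S^*\phi$ is at most $e^{\rho/2}$ times the other, plus $k\delta'$.

Since $e^{\rho/2}\le1+\rho$ and $e^{-\rho/2}\ge1-\rho$, it follows that $\mathbb E\,\Gamma(q^*,S^*)\le2k\delta'$. Hence $\mathbb E\max\Gamma\le s/2$. If the lemma failed, the nonnegative variable $\max\Gamma$ would exceed $s$ with probability above $1-1/e$, a contradiction. ∎

**I. Construction.** Let $r\ge2$ be the least integer with $4^{r-1}>2r/\tau^2$, where $\tau=\epsilon/(12r)$. Then $r=O(\ln(1/\epsilon))$, $2^r=\tilde O(1/\epsilon)$ and $2^{-r}\le\tau$.

Split the sample into blocks $S_1,\dots,S_r$ of size $m$. Define $\psi$ by $\psi(0)=0$ and $\psi'(x)=\max\{-1,\min\{x,1\}\}$. Block $j$ keeps a function $F_j$, initially zero, and estimates

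$$A_j(f)=S_j\big[(1+\psi'(F_j))f\big].$$

For fixed $F_j$, this estimate has sensitivity at most $2/m$.

For $1\le j<r$, sparse vector instance $j$ has threshold $2\tau$ and cutoff $k_j=1+\lfloor2r4^{-j}/\tau^2\rfloor$. Instance $0$ has threshold $3\epsilon/4$ and cutoff $k_0=B$. A call $(f,g)$ is handled as follows.

1. For each $1\le j<r$ and $\sigma=\pm1$, test $\sigma(A_{j+1}(f)-A_j(f))$ with instance $j$.
2. At the first positive test, add $\tau\sigma f$ to $F_j$ and subtract $\tau\sigma f/4$ from $F_{j+1}$. Abort if instance $j$ has reached its cutoff. Otherwise return to step 1.
3. If all tests are negative, test $\sigma(A_1(f)-g)$ with instance $0$ for $\sigma=\pm1$. Reject with sign $\sigma$ at a positive test. Accept if both are negative.

**II. Sample size.** Make instance $j$ $(2^{-j}/16,\delta'/2)$-private. Block $j$ is used only by instances $j-1$ and $j$. Fixing the other blocks, the transcript of all calls and test outcomes is therefore $(2^{-j}/4,\delta')$-private in $S_j$. This transcript determines every $F_j$.

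The number of tests is polynomial in $Q/\epsilon$. Also, $2^j\sqrt{k_j}=\tilde O(1/\epsilon)$ for $j\ge1$. Take $\delta'$ to be a sufficiently small inverse polynomial in $Q/(\epsilon\delta)$. Then

$$m=\big(\epsilon^{-2}+\sqrt B/\epsilon\big)\operatorname{polylog}\big(Q/(\epsilon\delta)\big)$$

suffices for the following to hold together with probability at least $1-\delta$:

- (a) The total noise in every comparison is at most $\tau$.
- (b) At the end of the run, $\mathcal DF_j-S_jF_j\le2^{-j}S_j|F_j|+\frac\tau{16}\|F_j\|_\infty$ for all $j$.
- (c) Every called function satisfies $|S_rf-\mathcal Df|\le2\tau$.

Here (a) follows from Laplace tails. Statements (b) and (c) follow from Lemma 2, applied to $F_j/\|F_j\|_\infty$ (or to $0$ if $F_j=0$) and to $\pm f$. Assume all three.

**III. The checker does not abort.** Define

$$\Psi=\sum_{j=1}^r4^j\big(S_jF_j+S_j\psi(F_j)-\mathcal DF_j\big),$$

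which starts at zero. Since $\psi'$ is $1$-Lipschitz, an update by instance $j$ changes $\Psi$ by at most

$$4^j\Big(-\tau\sigma\big(A_{j+1}(f)-A_j(f)\big)+\frac{\tau^2}2+\frac{\tau^2}8\Big)\le-\frac38\,4^j\tau^2 .$$

The terms involving $\mathcal Df$ cancel, and the inequality uses (a).

Let $e_j$ count the updates by instance $j$, and put $E=\sum_{j=1}^{r-1}4^je_j$. At the end of the run, $\Psi\le-3\tau^2E/8$ and $\sum_j4^j\|F_j\|_\infty\le2\tau E$. For $0\le\rho\le1$ we have $\psi(x)-\rho|x|\ge-\rho^2/2$. With (b), this gives

$$\Psi\ge-r/2-\tau^2E/8 .$$

Thus $E\le2r/\tau^2$. It follows that $e_j<k_j$ for all $j$, so there is no abort. It also follows that $e_{r-1}=0$, so $F_r$ is always zero.

**IV. Replies are correct.** In step 3, neighboring estimates differ by at most $3\tau$. By (c),

$$|A_1(f)-\mathcal Df|\le3(r-1)\tau+2\tau=\epsilon/4-\tau .$$

By (a), a rejection implies $\sigma(\mathcal Df-g)\ge\epsilon/2$, and an acceptance implies $|\mathcal Df-g|\le\epsilon$. ∎

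### A.3 Proof of Theorem 2

**I. Instances.** Put $\omega=\gamma/6$. We use parameters $\kappa\in(0,1]$ and $a\in(0,1/4]$ satisfying

$$\kappa a(1-2\omega)=\epsilon .$$

Set

$$P=\lceil C_1d/\epsilon^3\rceil,\qquad k=\lceil C_2(1+\epsilon^2n^2)\ln P\rceil,\qquad R=\lceil C_3(P+\ln k)\rceil .$$

Choose $C_2$ and $C_3$ large in terms of $\omega$, and then choose $C_1$ large. The logarithms of $P$, $k$ and $R$ are all $O(\ln(d/\epsilon))$.

A *column* has a hidden bias $p$, uniform on $I=[\frac12-a,\frac12+a]$, and $P$ independent Bernoulli$(p)$ entries. A finite table of independent columns defines a distribution. With probability $\kappa$, an example is a uniformly random row together with its row number. Otherwise it is a row of zeros with no number.

All labels are $0$, and a model predicts the entry in one named column. Its 0–1 loss is that entry. The workflows below do not depend on the table, and the developer knows the table and its biases. A meter that supports $T$ commits must therefore also succeed with probability $0.9$ over a random table.

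Let $V\subseteq[P]$ be the rows in the validation set. Let $S\supseteq V$ be the rows in either set. For a column $x$ and a set $K\subseteq[P]$, write

$$\mathcal L_K(p)=\prod_{i\in K}p^{x_i}(1-p)^{1-x_i}.$$

**II. The developer.** She works in $k$ phases and keeps a set $K$ of known rows, initially $V$. In phase $t$ she draws a uniform $u\in[R]$. She then walks to a *probe* column determined by $(t,u,K)$ in one of two ways.

*Camouflage* ($\kappa=1$). Each pair $(t,u)$ has its own infinite list of columns. Each column comes with an independent uniform $\xi\in[0,1]$, hidden from the meter. The probe is the first column satisfying

$$\xi\le\frac{\min_{q\in I}\mathcal L_K(q)}{\mathcal L_K(p)} .\tag{5}$$

*Erasure* ($a=1/4$). Each triple $(t,u,K)$ has its own column, whose entries in $K$ are replaced by zeros. That column is the probe.

The actual table keeps only finitely many of these columns, as specified in steps V and VI. Call it an *overflow* if a probe is not among them.

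Let $x_t$ and $p_t$ be the probe and its bias. Let $y_t=1$ if the meter's answer to the probe exceeds $\kappa/2$, and $y_t=0$ otherwise. All other answers are ignored.

Call the two end intervals of $I$ of length $\omega a$ the *top* and *bottom strips*. Let $\varphi$ vanish at the endpoints of $I$, equal $1$ between the strips, and be linear on each strip. Every row $i\notin K$ receives the score

$$s_{t,i}=y_t\,\varphi(p_t)\,\frac{x_{t,i}-p_t}{p_t(1-p_t)}\in[-4,4].$$

A row joins $K$ once its total score exceeds $\theta=4\sqrt{2k\ln(100P)}$.

We analyze an *ideal run*, in which only rows of $S$ may join $K$, and all $y_t$ are set to $0$ from the first overflow on. It agrees with the actual run unless an overflow occurs or a row outside $S$ exceeds $\theta$.

**III. Two properties of the probes.**

*(P1) For fixed $t$ and $K$, the biases of the $R$ possible probes are independent and uniform on $I$.*

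This is immediate for erasure. For camouflage, a column with bias $p$ passes (5) with probability

$$\zeta_K=\sum_{x\in\{0,1\}^K}\min_{q\in I}\mathcal L_K(q)>0,\tag{6}$$

which does not depend on $p$.

For the second property, let $\mathcal G_t$ consist of the sampled row numbers, the meter's coins, the entries in $S$ of all columns, everything belonging to earlier phases, and the name of the current probe. It determines the current $K$ and $y_t$.

*(P2) Given $\mathcal G_t$, the density of $p_t$ is proportional to $\mathcal L_{S\setminus K}(p)$ on $I$. Given also $p_t$, the entries of $x_t$ outside $S$ are independent Bernoulli$(p_t)$.*

To see this, first condition on $u$ and on everything in $\mathcal G_t$ except the probe's name. The hidden parts of the columns of phase $t$ are still independent. For erasure, the probe is now determined, and its informative visible entries are exactly those in $S\setminus K$.

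For camouflage, each bias has density proportional to $\mathcal L_S(p)$. Rejections of earlier columns are independent of the column under consideration. Its own acceptance multiplies its density by a constant times $1/\mathcal L_K(p)$. Since $K\subseteq S$, acceptance does not involve entries outside $S$. This proves (P2).

**IV. No meter survives $k$ phases.** Suppose that overflow has probability at most $0.01$ and that the meter succeeds with probability at least $0.9$.

The logarithmic derivative of $\mathcal L_{S\setminus K}$ is $\sum_{i\in S\setminus K}(x_i-p)/(p(1-p))$. By (P2) and integration by parts,

$$\mathbb E\Big[\sum_{i\in S\setminus K}s_{t,i}\ \Big|\ \mathcal G_t\Big]=-y_t\,\mathbb E[\varphi'(p_t)\mid\mathcal G_t].\tag{7}$$

Let $Y=\sum_ty_t\big(\mathbf 1[p_t\in\text{top}]-\mathbf 1[p_t\in\text{bottom}]\big)$. Each row of $S\setminus V$ collects a total score of at most $\theta+4$, and $\mathbb E|S\setminus V|\le\kappa n$. Summing (7) gives

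$$\mathbb EY\le\omega a\kappa n(\theta+4).\tag{8}$$

We bound $\mathbb EY$ from below using three events.

- *No row outside $S$ exceeds $\theta$.* By (P2), the total score of each such row is a martingale. Azuma's maximal inequality and a union bound give failure probability at most $Pe^{-\theta^2/(32k)}=0.01$.

- *Every probe's average entry is within $\omega a$ of its bias.* The rows in $S$ contribute an error of at most $N/P\le\omega a/2$. By (P2) and Hoeffding's inequality, the failure probability is at most $2ke^{-P\omega^2a^2/2}\le0.01$.

- *Each strip contains between $0.4\omega k$ and $0.6\omega k$ of the $p_t$.* Apply (P1), Hoeffding's inequality, and a union bound over the $k2^P$ pairs $(t,K)$. Except with probability $\omega/200$, for every pair, each strip is hit by a fraction of the $R$ probes between $0.45\omega$ and $0.55\omega$. Condition on such a table. Since $u$ is fresh in each phase, Azuma's inequality gives the claim, with total failure probability at most $\omega/100$.

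With probability at least $0.86$, these three events hold, no overflow occurs, and the meter is accurate. A top probe then has true loss above $\kappa/2+\kappa a(1-2\omega)=\kappa/2+\epsilon$, so $y_t=1$. Likewise, a bottom probe has $y_t=0$. Hence $Y\ge0.4\omega k$.

Moreover, $Y\ge-0.6\omega k$ whenever the third event holds, and $Y\ge-k$ always. Therefore

$$\mathbb EY\ge(0.86\cdot0.4-0.14\cdot0.6-0.01)\,\omega k=\omega k/4 .$$

With (8), this gives $k\le4a\kappa n(\theta+4)=O(\epsilon n\sqrt{k\ln P})$, which is false for large $C_2$.

It remains to fit each attack into a workflow and count its commits.

**V. Part (i).** Use camouflage. For $|K|\le N$, keep only the terms of (6) with $\lfloor|K|/2\rfloor$ ones. There are at least $2^{|K|}/(|K|+1)$ of them. Since $q(1-q)\ge\frac14-a^2$ and $1-q\ge\frac14$ on $I$,

$$\zeta_K\ge\zeta:=\frac{(1-4a^2)^{N/2}}{2(N+1)} .$$

Keep the first $M=\lceil(P+\ln(100kR))/\zeta\rceil$ columns of each list. Overflow has probability at most $kR2^Pe^{-M\zeta}\le0.01$. A column can be named with

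$$\ell=\lceil\log_2(kRM)\rceil\le\frac{2\epsilon^2N}{\big((1-2\omega)^2-4\epsilon^2\big)\ln2}+O(\ln(d/\epsilon))$$

bits. By (3) we may assume $4\epsilon^2\le\omega$. The first term is then at most $d(1-6\omega)/(1-5\omega)\le(1-\omega)d$. The second is at most $\omega d$, again by (3). Hence $\ell\le d$.

Let the vertices be the $\ell$-bit strings, with unused names denoting the zero model. A commit shifts in $\min\{b,\ell\}$ new bits. Any probe can be reached in $\lceil\ell/b\rceil$ commits, along a path determined by the old and new names. Step IV gives $T^*<k\lceil\ell/b\rceil$, which proves (i).

**VI. Part (ii).** Use erasure, so that $\kappa\le5\epsilon$. Keep the columns with $|K|\le h:=\lceil500\epsilon N\rceil$. Since $K\subseteq S$ and $\mathbb E|S|\le\kappa N$, overflow has probability at most $0.01$.

A vertex stores $(t,u,K)$ and an unfinished instruction, and its model names column $(t,u,K)$. A commit supplies the next $b$ bits of a stream of instructions. Each instruction has $O(\ln(d/\epsilon))$ bits and either adds a row to $K$ or sets $(t,u)$. Illegal instructions are ignored, as is the rest of a commit after $(t,u)$ has been set.

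A vertex takes $O((h+1)\ln(d/\epsilon))$ bits, which is at most $d$ by the hypothesis of (ii) and by (3). In each phase the developer adds the new rows of $K$ and then sets $(t,u)$. This takes $k+O((h+k)\ln(d/\epsilon)/b)$ commits in total, which proves (ii).

**VII. Part (iii).** Use one phase of camouflage, with biases drawn uniformly from the two endpoints of $I$. Here $K=V$ is independent of the table. By (6), $p_1$ is uniform on the endpoints. Given $p_1$, the probe's entries in $S\setminus V$ are independent Bernoulli$(p_1)$.

The proof of (P2) shows that the meter's posterior for $p_1$ depends only on these at most $n$ entries. The Bhattacharyya bound then shows that any guess of $p_1$ is wrong with probability at least $\frac14(1-4a^2)^n\ge\frac15$, provided $n\le c/\epsilon^2$.

An accurate answer identifies $p_1$ unless an overflow occurs or the probe's average is more than $\omega a$ from its bias. The meter therefore fails with probability at least $0.18$ within $\lceil\ell/b\rceil$ commits. ∎

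### A.4 Proofs for Section 5

**Theorem 3.** Theorem 2 gives all the upper bounds on $T^*$. Section 2.3 gives the infinite lifetime, and (1) gives the lower bound in the first case.

Now let $n\ge\Lambda/\epsilon^2$. All horizons and budgets below are polynomial in $d/\epsilon$. The checker alone supports $\tilde\Omega(\epsilon^2n^2)$ commits, because bisection on the guess reaches an acceptance after $O(\ln(1/\epsilon))$ correct rejections.

Alternatively, add half of the test examples to the weighted set and give the rest to the checker. The weighted set then has at least $N/2$ examples. Apply Theorem 1 with $\delta=1/20$. The logarithmic terms in (2) are covered by $N\ge\Lambda/\epsilon^2$.

- For $T\le c\epsilon N/b$, condition (2) holds with $B=O(1/\epsilon)$, which the checker can afford.
- If $N\ge Cd/\epsilon$, condition (2) holds with $B=O(1/\epsilon+bT/(\epsilon^2N))$. The checker can afford this for some $T=\tilde\Omega(\epsilon^2n^2\cdot\epsilon^2N/b)$.

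Taking the better of the two meters proves the second and third cases. ∎

**Corollary 1.** The baselines achieve the first and last entries of the minimum. For the middle entry, apply Theorem 1 with $v=\tilde\Theta\big(\epsilon^{-2}+d/\epsilon+(bT/\epsilon^4)^{1/3}\big)$. Then $\sqrt{bT/v}/\epsilon^2=O(v)$, so $n=\tilde O(v)$ suffices.

Conversely, suppose $N$ labels support $T$ commits. Estimating a single Bernoulli mean requires $N=\Omega(1/\epsilon^2)$. If $N>N_\infty/2$, we are done. Otherwise Theorem 2(i), with $\gamma=1/2$, gives

$$T=\tilde O(\epsilon^2N^2+\epsilon^4N^3/b).$$

So either $N=\tilde\Omega(\sqrt T/\epsilon)$ or $N=\tilde\Omega((bT/\epsilon^4)^{1/3})$. In the latter case, if $N>cd/(\epsilon\ln(d/\epsilon))$, we obtain the middle entry. If not, Theorem 2(ii) gives $T=\tilde O(\epsilon^2N^2)$, and we obtain the first. ∎

**Corollary 2.** Here $\epsilon^2N/b=O(1)$, so Theorem 2(i) gives $T^*=\tilde O(\epsilon^2n^2)$. The checker alone attains this bound. ∎
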